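\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Jd}{J_{\mathrm{dyn}}}
\newcommand{\Js}{J_{\mathrm{st}}}

\title{\bf Static model-reference control with sharp mean-square guarantees when matching is infeasible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost by using a static law $u=K_xx+K_rr$ in discrete-time model-reference control when the matching conditions have no solution. The plant is linear and stabilizable, its state is measured, the reference is white, and the mean-square mismatch is taken over the whole state of a stable reference model. A least-squares step then turns any stabilizing dynamic controller into a stabilizing static law whose mismatch is at most $\Gamma$ times as large. The constant $\Gamma$ is explicit, depends only on the state matrix of the model, and is the smallest valid constant for each such matrix. It equals one exactly when that matrix is a multiple of the identity. With the model as part of the input, approximating the best static law within $\Gamma^{1-\epsilon}$ is NP-hard. We also find the sharp constants for autoregressive references with disturbances, and for stationary regimes of nonlinear plants with contractive models and randomized static laws. Under rank conditions, the linear design can be run on averaged noisy experiments with finite-sample guarantees.
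\end{abstract}

\section{Introduction}

A reference model is a convenient way to say how a closed loop should behave, but the plant can seldom reproduce it exactly. For a static law, exact reproduction amounts to the matching conditions $A+BK_x=A_M$ and $BK_r=B_M$ \cite{erzberger}. If $B_M$ is invertible, these need at least as many inputs as states. When the plant is known only through data, the user cannot even tell beforehand whether a given model is attainable.

Data-driven methods deal with this by minimizing a surrogate of the tracking error, see \emph{e.g.} \cite{vrft}. Breschi, De Persis, Formentin and Tesi \cite{source} penalize the residual of the matching conditions under a Lyapunov constraint, and average repeated experiments to attenuate noise. Later work has characterized the data that allow exact or approximate matching of the closed-loop matrices \cite{wang} and has improved the treatment of noise \cite{mejari}. These results give stability, but they do not compare the resulting tracking error with the smallest one that the plant allows. The classical model-based theory leaves the same gap \cite{erzberger,kreindler}. \emph{Explicit} model following is optimal, but it feeds back the state of a copy of the model. \emph{Implicit} model following is static, but it minimizes a filtered error. If $\|A_M\|\le a<1$, the extreme gains of that filter show that it loses at most a factor $(1+a)^2/(1-a)^2$ in mean square. We are not aware of a better general bound.

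In this work, we find the exact worst-case price of using a static law. For white references and a mismatch taken over the whole model state, it is a number $\Gamma(A_M)$ given by one Lyapunov equation and a scalar minimization. The bound holds for all stabilizable linear plants, whatever their order and number of inputs, and is met by an explicit design. If $A_M=aI$, as in both examples of \cite{source}, then $\Gamma=1$: memory in the controller is of no use, however badly the matching conditions fail. For general $A_M$, no polynomial-time method can approximate the best static law within $\Gamma^{1-\epsilon}$, unless P$=$NP. The argument extends to stationary regimes of nonlinear stochastic plants. There, for models that contract at rate $a$ and may be driven by the disturbance, the exact price of randomized static laws is $(1+a)/(1-a)$.

The key step is an identity for the error of a least-squares fit. The fit and its stability are known from model reduction \cite{mullis,yousuff}, and we apply it in a Laguerre basis \cite{wahlberg}. Its nonlinear counterpart is the replacement of a policy by a memoryless one with the same state-input distribution \cite{derman}. That classical result does not control the mismatch, which depends on a model state that the static law cannot see. Our hardness proof uses a quantitative version of the NP-hardness of finding a stable member of an affine family of polynomials, which was established in \cite{lofberg,ahmadi}.

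The paper is organized as follows. Section \ref{sec:setting} states the problem, and Section \ref{sec:ls} derives the identity. The main results are in Section \ref{sec:main}, while Section \ref{sec:noise} treats noisy data. Two examples and some concluding remarks follow in Sections \ref{sec:examples} and \ref{sec:concl}.

\section{Setting and problem formulation}\label{sec:setting}

Consider a plant and a reference model,
\begin{equation}\label{eq:sys}
\mathcal P:\ x(t+1)=Ax(t)+Bu(t),\qquad
\mathcal M:\ x_d(t+1)=A_Mx_d(t)+B_Mr(t),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $x_d\in\R^p$ and $r\in\R^q$. The mismatch is $e=Cx-x_d$, where $C\in\R^{p\times n}$ is given. The two orders need not coincide. We call $C=I$, $p=q=n$ the \emph{full-state case}; this is the setting of \cite{source}. The following assumption is in force for all linear plants in the paper.

\begin{assumption}\label{ass:1}
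The pair $(A,B)$ is stabilizable and $A_M$ is Schur, \emph{i.e.}, its eigenvalues lie in the open unit disc.
\end{assumption}

A prime denotes transposition, $\dagger$ the pseudo-inverse and $|\cdot|$ the Euclidean norm. For square-summable matrix sequences $Z=(Z_1,Z_2,\dots)$ and $Y$, let
\[
\langle Z,Y\rangle=\sum_{t\ge1}Z_tY_t',\qquad \G(Z)=\langle Z,Z\rangle,\qquad \|Z\|^2=\operatorname{tr}\G(Z),\qquad \sigma Z=(Z_2,Z_3,\dots).
\]
The impulse response of $\mathcal M$ is $M_t=A_M^{t-1}B_M$. Let $\Pi=I-BB^\dagger$. A square-summable sequence $Z$ of $n\times q$ matrices is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Pi Z_1=0,\qquad \Pi Z_{t+1}=\Pi AZ_t\quad(t\ge1).
\end{equation}
The impulse response from $r$ to $x$ under any causal stabilizing linear time-invariant (LTI) controller is admissible. If $r$ is white with unit covariance, the steady-state value of $\E|e|^2$ is
\[
J(Z)=\|CZ-M\|^2 .
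\]
Let $\Jd$ be the infimum of $J$ over admissible sequences. For the static law
\begin{equation}\label{eq:law}
u(t)=K_xx(t)+K_rr(t),\qquad A+BK_x\ \text{Schur},
\end{equation}
the response is $(A+BK_x)^{t-1}BK_r$. We write $J(K_x,K_r)$ for its mismatch and $\Js$ for the infimum over such laws. Clearly $\Jd\le\Js$.

\begin{problem}[Approximate matching]\label{pb:1}
Given $A_M$, find the smallest $\Gamma$ such that $\Js\le\Gamma\Jd$ for all $A,B,C,B_M$, and construct a law \eqref{eq:law} with this guarantee.
\end{problem}

\begin{problem}[Data-driven approximate matching]\label{pb:2}
Construct such a law from noisy input-state data when $A$ and $B$ are unknown.
\end{problem}

\begin{remark}[Scope of the benchmark]
Nonlinear controllers cannot beat $\Jd$. Suppose that $r$ is i.i.d.\ with zero mean and unit covariance, and that the loop is causal and stationary with finite variances. Then $Z_t=\E[x(t)r(0)']$ is admissible, and $\E|e|^2\ge J(Z)$ by Bessel's inequality. A positive definite weight on $e$ can be absorbed in the coordinates of $\mathcal M$. Singular weights must be excluded: the plant $x(t+1)=u(t)$ reproduces the output of a two-step delay exactly with a dynamic controller, whereas static laws leave an error bounded away from zero.
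\end{remark}

\section{Least-squares description of the closed loop}\label{sec:ls}

The response of a static law obeys a first-order recursion. We therefore fit such a recursion to a given response and compute what the fit does to the mismatch.

\begin{lemma}[Error identity]\label{lem:id}
Let $Z$ be square summable, and define
\[
\Sigma=\G(Z),\qquad F=\langle\sigma Z,Z\rangle\Sigma^\dagger,\qquad R=\sigma Z-FZ,\qquad Y_t=F^{t-1}Z_1 .
\]
Then $F$ is Schur, $\im F\subseteq\im\Sigma$ and $\G(Y)\preceq\Sigma$. Moreover, if $M_t=\Theta^{t-1}M_1$ with $\Theta$ Schur and $E=CZ-M$, then
\begin{equation}\label{eq:id}
\G(CY-M)=\sum_{j\ge0}\G(\Theta^jE)-\sum_{j\ge0}\G\big(CF^jR+\Theta^{j+1}E\big).
\end{equation}
\end{lemma}

\begin{proof}
The columns of all the $Z_t$ span $\im\Sigma$. Hence $\im F\subseteq\im\Sigma$ and $\langle R,Z\rangle=0$, and therefore
\begin{equation}\label{eq:lyap}
\Sigma=Z_1Z_1'+F\Sigma F'+\G(R).
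\end{equation}
Suppose that $w^*F=\mu w^*$ with $w\neq0$ and $|\mu|\ge1$. By \eqref{eq:lyap}, $w^*Z_1=0$ and $w^*R=0$. Then $w^*Z_{t+1}=\mu w^*Z_t$, so $w^*Z=0$. This gives $w^*F=0$, a contradiction. Thus $F$ is Schur. Subtracting $\G(Y)=Z_1Z_1'+F\G(Y)F'$ from \eqref{eq:lyap} and iterating, we obtain
\begin{equation}\label{eq:gram}
\Sigma-\G(Y)=\sum_{j\ge0}\G(F^jR)\succeq0 .
\end{equation}

Since $\langle R,Z\rangle=0$, we have $\langle R,M\rangle=-\langle R,E\rangle$. Splitting off the first term of each series gives
\begin{align*}
\langle Z,M\rangle&=Z_1M_1'+F\langle Z,M\rangle\Theta'-\langle R,E\rangle\Theta',\\
\langle Y,M\rangle&=Z_1M_1'+F\langle Y,M\rangle\Theta' .
\end{align*}
It follows that
\begin{equation}\label{eq:cross}
\langle Z-Y,M\rangle=-\sum_{j\ge0}\langle F^jR,\Theta^{j+1}E\rangle .
\end{equation}
Finally,
\[
\G(CY-M)-\G(E)=-C\big(\Sigma-\G(Y)\big)C'+C\langle Z-Y,M\rangle+\langle M,Z-Y\rangle C' .
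\]
Inserting \eqref{eq:gram} and \eqref{eq:cross}, and completing the square for each $j$, yields \eqref{eq:id}.
\end{proof}

The first sum in \eqref{eq:id} does not involve $F$, and the second has a favorable sign. The first sum can be reduced by fitting in another basis. For $\alpha\in(-1,1)$, let
\[
\phi_\alpha(X)=(X-\alpha I)(I-\alpha X)^{-1},\qquad c_\alpha=\sqrt{1-\alpha^2}.
\]
The map $\phi_\alpha$ preserves the Schur property and has inverse $\phi_{-\alpha}$. Let $\sigma^*$ be the unit delay on scalar sequences. The Laguerre sequences
\[
\ell_1(t)=c_\alpha\alpha^{t-1},\qquad \ell_{k+1}=\phi_\alpha(\sigma^*)\ell_k
\]
form an orthonormal basis of the square-summable sequences \cite{wahlberg}. Hence the transform $\tilde Z_k=\sum_t\ell_k(t)Z_t$ is a bijection that preserves $\langle\cdot,\cdot\rangle$. Evaluating the generating function of $\ell_k$ at a Schur matrix $H$ shows that
\begin{equation}\label{eq:exp}
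Z_t=H^{t-1}Z_1\quad\Longrightarrow\quad \tilde Z_k=\phi_\alpha(H)^{k-1}c_\alpha(I-\alpha H)^{-1}Z_1 .
\end{equation}

\begin{proposition}[Static replacement]\label{prop:static}
For every admissible $Z$ and every $\alpha\in(-1,1)$, there is a stabilizing law \eqref{eq:law} whose response $Y$ satisfies
\begin{equation}\label{eq:dom}
\G(CY-M)\preceq\sum_{j\ge0}\G\big(\phi_\alpha(A_M)^j(CZ-M)\big).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:id} to $\tilde Z$ and $\tilde M$, with $\Theta=\phi_\alpha(A_M)$, and set
\begin{equation}\label{eq:fit}
F=\langle\sigma\tilde Z,\tilde Z\rangle\Sigma^\dagger,\qquad H=\phi_{-\alpha}(F),\qquad Y_1=c_\alpha^{-1}(I-\alpha H)\tilde Z_1,\qquad Y_t=H^{t-1}Y_1 .
\end{equation}
The matrix $H$ is Schur, and $\tilde Y_k=F^{k-1}\tilde Z_1$ by \eqref{eq:exp}. Thus \eqref{eq:id} gives \eqref{eq:dom}. It remains to realize $Y$ by a stabilizing static law.

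By \eqref{eq:adm}, $\Pi\sum_t(\sigma^*\ell)(t)Z_t=\Pi A\sum_t\ell(t)Z_t$ for every square-summable $\ell$. We also have
\[
\sigma^*(\ell_k+\alpha\ell_{k+1})=\ell_{k+1}+\alpha\ell_k,\qquad \ell_1-\alpha\sigma^*\ell_1=(c_\alpha,0,0,\dots).
\]
Consequently,
\begin{equation}\label{eq:admlag}
\Pi(\sigma\tilde Z+\alpha\tilde Z)=\Pi A(\tilde Z+\alpha\sigma\tilde Z),\qquad \Pi(I-\alpha A)\tilde Z_1=0 .
\end{equation}
Let $\mathcal V=\im\Sigma$. Take the product $\langle\cdot,\tilde Z\rangle$ in the first equation and multiply by $\Sigma^\dagger$ on the right. This gives $\Pi(F+\alpha I)=\Pi A(I+\alpha F)$ on $\mathcal V$. Since $I+\alpha F$ maps $\mathcal V$ onto itself, we get $H\mathcal V\subseteq\mathcal V$ and $\Pi H=\Pi A$ on $\mathcal V$. The columns of $\tilde Z_1$ and $Y_1$ lie in $\mathcal V$, so the second equation in \eqref{eq:admlag} gives $\Pi Y_1=0$. Therefore the gains
\begin{equation}\label{eq:gains}
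K_x=B^\dagger(H-A)\Sigma\Sigma^\dagger,\qquad K_r=B^\dagger Y_1
\end{equation}
satisfy $A+BK_x=H$ on $\mathcal V$ and $BK_r=Y_1$. Their response is $Y$.

If $\mathcal V=\R^n$, these gains are stabilizing. Otherwise, the pair induced by $(A+BK_x,B)$ on $\R^n/\mathcal V$ is stabilizable, being a quotient of a stabilizable pair. Add to $K_x$ a gain that vanishes on $\mathcal V$ and stabilizes this quotient. The closed loop becomes Schur, and $Y$ is unchanged.
\end{proof}

\section{Model matching without matching conditions}\label{sec:main}

Let $P_\alpha$ be the solution of $P_\alpha-\phi_\alpha(A_M)'P_\alpha\phi_\alpha(A_M)=I$. In particular, $P_0-A_M'P_0A_M=I$, and substitution shows that $P_\alpha=(I-\alpha A_M)'P_0(I-\alpha A_M)/(1-\alpha^2)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(A_M)=\min_{-1<\alpha<1}\lambda_{\max}(P_\alpha)
=\min_{-1<\alpha<1}\frac{\big\|P_0^{1/2}(I-\alpha A_M)\big\|^2}{1-\alpha^2},
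\end{equation}
where the norm is the spectral norm. The minimum exists because the ratio diverges as $|\alpha|\to1$. The next result solves Problem \ref{pb:1}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} hold.
\begin{enumerate}
\item[(i)] For every admissible $Z$, the law of Proposition \ref{prop:static}, with $\alpha$ a minimizer in \eqref{eq:Gamma}, is stabilizing and satisfies $J(K_x,K_r)\le\Gamma(A_M)J(Z)$. Hence
\[
\Jd\le\Js\le\Gamma(A_M)\Jd .
\]
\item[(ii)] For every Schur matrix $A_M$, the supremum of $\Js/\Jd$ over all $A,B,C,B_M$ with $\Jd>0$ equals $\Gamma(A_M)$. This remains true in the full-state case.
\item[(iii)] $\Gamma(A_M)=1$ if and only if $A_M$ is a multiple of $I$. If $\|A_M\|\le a<1$, then $\Gamma(A_M)\le1/(1-a^2)$. If $A_M$ is symmetric with extreme eigenvalues $a_1$ and $a_2$, then
\begin{equation}\label{eq:sym}
\Gamma(A_M)=\frac12+\frac{1-a_1a_2}{2\sqrt{(1-a_1^2)(1-a_2^2)}} .
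\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The trace of the right-hand side of \eqref{eq:dom} is $\operatorname{tr}\big(P_\alpha\G(CZ-M)\big)\le\lambda_{\max}(P_\alpha)J(Z)$.

(iii) The series for $P_\alpha$ shows that $\lambda_{\max}(P_\alpha)\ge1$, with equality exactly when $\phi_\alpha(A_M)=0$, that is, $A_M=\alpha I$. The second claim follows by taking $\alpha=0$. If $A_M$ is symmetric, the eigenvalues of $P_\alpha$ are $\cosh^2(\operatorname{artanh}\lambda-\operatorname{artanh}\alpha)$, where $\lambda$ runs over the eigenvalues of $A_M$. The best choice of $\operatorname{artanh}\alpha$ is the midpoint of $\operatorname{artanh}a_1$ and $\operatorname{artanh}a_2$, which gives \eqref{eq:sym}.

(ii) If $A_M$ is a multiple of $I$, every ratio equals one by (i). Assume that it is not, and let $n=p$.

\emph{Step 1: a minimax identity.} For $\xi\neq0$, let
\[
\omega(\alpha,\xi)=\frac{|(I-\alpha A_M')\xi|^2}{1-\alpha^2},\qquad \omega(\xi)=\min_\alpha\omega(\alpha,\xi).
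\]
The derivative $\partial_\alpha\omega$ is a positive multiple of
\begin{equation}\label{eq:stat}
\alpha\big(|\xi|^2+|A_M'\xi|^2\big)-(1+\alpha^2)\xi'A_M\xi=\xi'(\alpha I-A_M)(I-\alpha A_M')\xi .
\end{equation}
This polynomial in $\alpha$ has degree at most two, is negative at $-1$ and is positive at $1$. It thus has a unique zero in $(-1,1)$, which is the minimizer and depends continuously on $\xi$.

By \eqref{eq:Gamma}, $\lambda_{\max}(P_\alpha)$ is the maximum of $\omega(\alpha,\xi)$ on the ellipsoid $\xi'P_0^{-1}\xi=1$. Let $\alpha_*$ minimize this maximum. By Danskin's formula for one-sided derivatives of a maximum, $\partial_\alpha\omega(\alpha_*,\xi)$ is nonnegative at one maximizer $\xi$ and nonpositive at one. The maximizers are the intersection of the ellipsoid with a subspace, so they form a connected set once $\xi$ and $-\xi$ are identified. As $\partial_\alpha\omega$ is even in $\xi$, it vanishes at some maximizer $\xi_*$. Hence $\omega(\xi_*)=\Gamma(A_M)$.

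The vectors that are not eigenvectors of $A_M'$ are dense. By continuity, it suffices to fix such a vector $\xi$ with $\xi'P_0^{-1}\xi=1$ and to construct instances with $\liminf\Js/\Jd\ge\omega(\xi)$.

\emph{Step 2: the instances.} Let $A=A_M$ and $C=I$, and let the $n-1$ columns of $B$ span $\xi^\perp$. The pair $(A,B)$ is controllable by the eigenvector test. Choose $b$ with $\xi'b=1$, and let $B_M=[\,b\ \ LB\,]$ with $L\to\infty$. Every admissible $Z$ has $\xi'Z_1=0$, so $\Jd>0$.

Let $\alpha$ minimize $\omega(\cdot,\xi)$, and put $v=(I-\alpha A')\xi$. By \eqref{eq:stat}, $\xi'Av=\alpha\xi'v$. Hence $|v|^2=(1-\alpha^2)\xi'v$, that is, $\xi'v=\omega(\xi)$. The sequence $e_t=-\alpha^{t-1}v/\omega(\xi)$ satisfies $\xi'e_1=-1$ and $\xi'e_{t+1}=\xi'Ae_t$. So $Z_t=M_t+[\,e_t\ \ 0\,]$ is admissible, and
\[
\Jd\le\|e\|^2=1/\omega(\xi).
\]

\emph{Step 3: static laws.} Take static laws whose mismatch stays bounded along a sequence $L\to\infty$. Write $A_L=A+BK_x$ and $BK_r=[\,b_L\ \ LB_L\,]$. The last $n-1$ columns of the error show that $A_L^jB_L\to A^jB$ for every $j\ge0$. Thus the controllability matrix $\mathcal K_L$ of $(A_L,B_L)$ converges to the controllability matrix $\mathcal K$ of $(A,B)$, and $A_L\mathcal K_L\to A\mathcal K$. Since $\mathcal K$ has full row rank, $A_L\to A$. The vectors $b_L\in\xi^\perp$ are bounded, so we may assume that $b_L\to b_\infty\in\xi^\perp$. Fatou's lemma, applied to the first column, and the Cauchy--Schwarz inequality give
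\[
\liminf J(K_x,K_r)\ge(b-b_\infty)'P_0(b-b_\infty)\ge\frac{\big(\xi'(b-b_\infty)\big)^2}{\xi'P_0^{-1}\xi}=1 .
\]
Hence $\liminf\Js\ge1$, which completes the proof.
\end{proof}

\subsection{Handling disturbances and colored references}

Slowly varying set points and process disturbances can be described by
\begin{equation}\label{eq:col}
x(t+1)=Ax(t)+Bu(t)+D_xw(t),\qquad r(t+1)=A_rr(t)+D_rw(t),
\end{equation}
where $A_r$ is Schur and $w$ is unmeasured white noise with unit covariance. In this subsection, $J$ is the steady-state value of $\E|e|^2$ for \eqref{eq:col}.

\begin{theorem}\label{thm:col}
Let Assumption \ref{ass:1} hold. For every internally stabilizing LTI controller fed by $x$ and $r$, with mismatch $J$, there is a stabilizing law \eqref{eq:law} with mismatch at most $\lambda_{\max}(P_0)J$ that does not increase the covariance matrix of $(x,r,u)$. For every Schur $A_M$, no smaller constant is valid for all such systems.
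\end{theorem}

\begin{proof}
Let $Z$ and $U$ be the impulse responses from $w$ to $\col(x,r)$ and to $u$. Then $Z_1=\col(D_x,D_r)$ and $\sigma Z=A_eZ+B_eU$, where the pair $A_e=\operatorname{diag}(A,A_r)$, $B_e=\col(B,0)$ is stabilizable. In Lemma \ref{lem:id}, $F=A_e+B_eK$ on $\im\Sigma$, with $K=\langle U,Z\rangle\Sigma^\dagger$. As in Proposition \ref{prop:static}, we can make $K=[K_x\ \ K_r]$ stabilizing without changing it on $\im\Sigma$. The response of this law is $Y$. Since $\G(Y)\preceq\Sigma$ and $\langle U-KZ,Z\rangle=0$, we have $\G(\col(Y,KY))\preceq\G(\col(Z,U))$.

Now use \eqref{eq:id} with the output matrix $\operatorname{diag}(C,I)$ and the response of $\col(x_d,r)$, for which
$\Theta=\left[\begin{smallmatrix}A_M&B_M\\0&A_r\end{smallmatrix}\right]$.
The error has the form $E=\col(E^e,0)$, so $\Theta^jE=\col(A_M^jE^e,0)$. Taking traces gives the bound.

For sharpness, let $A=A_r=0$, $B=C=I$ and $B_M=LI$. Let $D_xw=bw_1$ and $D_rw=w_2$, where $w=\col(w_1,w_2)$ and $b$ is a unit top eigenvector of $P_0$. The dynamic controller $u=A_Mx_d+B_Mr$ has $J=1$. If static laws have bounded mismatch as $L\to\infty$, the response to $w_2$ forces $K_r/L\to I$ and $K_xK_r/L\to A_M$. Hence $K_x\to A_M$, and the response to $w_1$ gives $\liminf J\ge b'P_0b$.
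\end{proof}

\subsection{Limits of efficient design}

Theorem \ref{thm:main}(ii) does not exclude an efficient method that comes much closer to $\Js$. The next result does, in the worst case. Numbers are encoded in binary, and $\Gamma$ is large on the hard instances.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Given rational $A,B,A_M,B_M$ in the full-state case, satisfying Assumption \ref{ass:1}, and a rational $\tau>0$, it is NP-hard to distinguish $\Js\le\tau$ from $\Js>\Gamma(A_M)^{1-\epsilon}\tau$.
\end{theorem}

We need the hardness of stability in affine families \cite{lofberg,ahmadi} with explicit margins, and give a separate proof of this version. Polynomials are identified with their coefficient vectors.

\begin{lemma}\label{lem:gap}
Given $\Psi\in\mathbb Q^{(\nu+1)\times(\nu+1)}$ of Frobenius norm at most one and a rational $\delta\in(0,1)$, it is NP-hard to distinguish the following cases, in which $d$ ranges over real monic polynomials of degree $\nu$.
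\begin{enumerate}
\item[(Y)] Some $d$ with all roots in $|z|\le1-\delta$ satisfies $\Psi d=0$.
\item[(N)] Every $d$ with all roots in $|z|\le1$ satisfies $|\Psi d|\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a graph and an integer $\kappa$, it is NP-hard to distinguish chromatic number at most $\kappa$ from chromatic number greater than $171\kappa$; this holds for any constant in place of $171$ \cite{lund}. Assign a real variable $y_v$ to each vertex. Let $\lambda_1,\dots,\lambda_s$ list the linear forms $y_v$ and $-y_v$ for all vertices, and $y_u-y_v$ for all edges. Put $\mu=3s$ and $\nu=2\mu$. Let $\gamma_{3j-2}=\lambda_j(y)$, and let $\gamma_i=1$ for the other $i\in\{0,\dots,\mu\}$. Define positive weights by
\[
w_\mu=1,\qquad w_{\mu-1}=\tfrac12,\qquad w_i^2=\rho_iw_{i-1}w_{i+1}\quad(0<i<\mu),
\]
where $\rho_i=16$ if $i\equiv1\pmod 3$ and $\rho_i=16\kappa$ otherwise. The weights have polynomial bit length. With $c_i=w_i\gamma_i$, set
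\[
Q_y(\zeta)=\sum_{i=0}^\mu c_i\zeta^i,\qquad d_y(z)=z^\mu Q_y(z+1/z).
\]
The polynomial $d_y$ is monic of degree $\nu$, is affine in $y$, and has $d_y(0)=1$.

Suppose that $y$ is a proper coloring with values in $\{1,\dots,\kappa\}$. Then $1\le|\lambda_j|\le\kappa$, so the ratios $t_i=|c_{i-1}/c_i|$ satisfy $t_{i+1}\ge16t_i$ and $t_\mu=1/2$. On the circle $|\zeta|=4t_i$, the terms of $Q_y$ other than $c_i\zeta^i$ have total modulus at most $\frac23|c_i\zeta^i|$. By Rouch\'e's theorem, exactly $i$ roots lie inside this circle, for $i=1,\dots,\mu$. The roots therefore have distinct moduli, so they are real and lie in $(-2,2)$. Thus all roots of $d_y$ are on the unit circle.

Conversely, let $d^\circ$ be real and monic of degree $\nu$, with all roots on the unit circle and $d^\circ(0)=1$. Then $d^\circ(z)=z^\mu Q^\circ(z+1/z)$ for a real-rooted $Q^\circ=\sum_iw_i\gamma_i^\circ\zeta^i$. The $\gamma_i^\circ$ are linear functions of $d^\circ$. So we can compute $\delta_0>0$ of polynomial bit length such that $|d^\circ-d_y|<\delta_0$ implies $|\gamma_i^\circ-\gamma_i|\le0.01$ for all $i$. Newton's inequalities for $Q^\circ$ imply $\rho_i(\gamma_i^\circ)^2\ge\gamma^\circ_{i-1}\gamma^\circ_{i+1}$. At $i=3j-2$ and $i=3j-1$, they then give $|\lambda_j(y)|\ge1/5$ and $\lambda_j(y)\le17\kappa$. Hence $|d^\circ-d_y|<\delta_0$ implies that $v\mapsto\lfloor5y_v\rfloor$ is a proper coloring with at most $171\kappa$ colors.

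Let $\theta=1-\delta$. Using an orthogonal projector, construct a rational $\Psi$ such that, for monic $d$, $|\Psi d|$ is the distance from $d$ to the affine family $\{\theta^\nu d_y(z/\theta)\}$. A $\kappa$-coloring gives (Y). If (N) fails, some $d$ with roots in the closed unit disc is within $\delta$ of a member of this family. Then $d(0)\ge1-(\nu+1)\delta$, so every root has modulus at least $1-(\nu+1)\delta$. Projecting the roots radially onto the circle gives a polynomial $d^\circ$ as above. Since the coefficients of $d$ are bounded by $2^\nu$, we get $|d^\circ-d_y|\le2^{O(\nu)}\delta$. For a suitable $\delta$ of polynomial bit length this is below $\delta_0$, and the graph is $171\kappa$-colorable. Dividing $\Psi$ and $\delta$ by a common large integer normalizes $\Psi$ and preserves both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\psi_1,\dots,\psi_{\nu+1}$ be the transposed columns of $\Psi$, so that $(\Psi d)'=\sum_{i=0}^\nu d_i\psi_{i+1}$. Put $k=\nu+2$ and $\psi_t=0$ for $t\ge k$. Let $S_k$ be the $k\times k$ lower shift matrix, and let $\mathbf e$ denote a first unit vector. With parameters $\eta\in(0,1)$ and $L=2^{\nu+4}k/(\eta^2\delta)$, consider
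\begin{align*}
\mathcal P:&\quad s(t+1)=u_1(t)\in\R^\nu,\qquad f(t+1)=S_kf(t)+\mathbf e\,u_2(t),\\
\mathcal M:&\quad g(t+1)=S_kg(t)+\col(\psi_k,\dots,\psi_1)r_1(t)+L\mathbf e\,r_2(t),
\end{align*}
and the mismatch
\[
e=\col\big(s_1+f_k-g_k,\ \eta(f_1-g_1),\dots,\eta(f_{k-1}-g_{k-1}),\ \eta s\big).
\]
Here $x_d=\col(g_k,\eta g_1,\dots,\eta g_{k-1},0)$, with zero dynamics on the last block, and $C$ is invertible. Changing the plant coordinates by $C$ and adding unused references gives a full-state instance. The plant is controllable, $A_M$ is nilpotent and $P_0$ is diagonal, with $\Gamma\le\lambda_{\max}(P_0)\le k+\eta^{-2}\le2k\eta^{-2}$. The response of $g_k$ to $r_1$ is $\psi$.

\emph{Case (Y).} Let $F_d$ be the companion matrix of $d$, with ones on the superdiagonal. The law
\[
u_1=F_ds+\col(\psi_1,\dots,\psi_\nu)r_1,\qquad u_2=-\mathbf e'F_d^{k-1}u_1+Lr_2
\]
is stabilizing and matches the channel $r_2$ exactly. The response $\varsigma$ of $s_1$ to $r_1$ obeys $d(\sigma)\varsigma=0$, so $\varsigma_t=\psi_t$ for $t\le\nu+1$. The response of $f_k$ to $r_1$ is $0$ for $t<k$ and $-\varsigma_t$ for $t\ge k$. The first component of $e$ therefore vanishes. Since $|d(z)|\ge\delta^\nu$ on the unit circle, $\|\varsigma\|\le\nu(2/\delta)^\nu$. Summing the other components gives
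\[
\Js\le\tau:=\eta^2\beta,\qquad \beta=5k\nu^2(2/\delta)^{2\nu}.
\]

\emph{Case (N).} Take a stabilizing static law with $J\le1$. Let $\varsigma$, $f_j$ and $g_j$ now denote the responses of $s_1$, $f_j$ and $g_j$ to the whole reference. Then $\|\varsigma\|\le1/\eta$ and $\|f-g\|\le3/\eta$. The closed loop has $\nu+k$ states, so the $\nu+k+1$ sequences $\varsigma,\sigma\varsigma,\dots,\sigma^\nu\varsigma,f_1,\dots,f_k$ are linearly dependent:
\[
h(\sigma)\varsigma+\sum_jc_jf_j=0,\qquad \deg h\le\nu,\qquad (h,c)\neq0 .
\]
Let $|h|_1$ be the sum of the moduli of the coefficients of $h$. In the channel $r_2$, the $g_j$ are orthogonal with norm $L$, so $L|c|\le|h|_1/\eta+3|c|/\eta$. Hence $|c|\le2|h|_1/(\eta L)$ and $h\ne0$. In the channel $r_1$, marked by a superscript, $\|g_j^{(1)}\|\le1$, and so
\[
\|h(\sigma)\varsigma^{(1)}\|\le|c|\big(\sqrt k+3/\eta\big)\le8k|h|_1/(\eta^2L).
\]

For $|\zeta|>1$ and any square-summable complex sequence $v$,
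\[
\|(\sigma-\zeta)v\|^2-\|(\bar\zeta\sigma-1)v\|^2=(|\zeta|^2-1)\big(\|v\|^2-\|\sigma v\|^2\big)\ge0 .
\]
Replacing each factor $z-\zeta$ of $h$ with $|\zeta|>1$ by $\bar\zeta z-1$ thus preserves the upper bound. The modulus of the new leading coefficient is the Mahler measure of $h$, which is at least $2^{-\nu}|h|_1$ by Vieta's formulas. Divide by this coefficient and multiply by a power of $z$. We obtain a real monic $d$ of degree $\nu$, with roots in the closed unit disc, such that
\[
\|d(\sigma)\varsigma^{(1)}\|\le2^{\nu+3}k/(\eta^2L)=\delta/2 .
\]
For $t\le\nu+1$, the response of $f_k$ vanishes under every law, so $\varsigma_t^{(1)}-\psi_t$ is part of the error. The first term of $d(\sigma)\varsigma^{(1)}$ then gives $\delta\le|\Psi d|\le\delta/2+2^\nu\sqrt J$. Consequently $\Js\ge\delta^24^{-\nu-1}$.

Finally, $\Gamma^{1-\epsilon}\tau\le2k\beta\eta^{2\epsilon}$. This is below $\delta^24^{-\nu-1}$ for an $\eta$ of polynomial bit length.
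\end{proof}

\subsection{Handling nonlinear plants and models}

A bound of the same kind holds without linearity. Consider
\begin{equation}\label{eq:nl}
x(t+1)=f(x,u,r,w),\qquad r(t+1)=f_r(r,w),\qquad x_d(t+1)=g(x_d,r,w),
\end{equation}
where all arguments are evaluated at time $t$, and let $e=h(x)-x_d\in\R^p$. The maps are measurable and the variables take values in standard Borel spaces, which may encode constraints. The noise $w$ is i.i.d.\ and unmeasured.

A \emph{stationary regime} is a stationary solution of \eqref{eq:nl} in which $w(t)$ is independent of $(x,r,x_d,u)(t)$, and $h(x)$ and $x_d$ have finite second moments. It may be produced by any causal controller. A \emph{randomized static law} draws $u(t)$ afresh from a fixed distribution that depends only on $(x(t),r(t))$.

\begin{theorem}\label{thm:nl}
Suppose that $|g(\xi,r,w)-g(\bar\xi,r,w)|\le a|\xi-\bar\xi|$ for all arguments, with $0\le a<1$. Let $\pi$ be the distribution of $(x,r,x_d,u)$ in a stationary regime with $\E|e|^2=J$. Apply the randomized static law $u\sim\pi(\cdot\mid x,r)$, with $(x,r,x_d)(0)$ distributed as under $\pi$. Then $(x,r,u)(t)$ is distributed as under $\pi$, and
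\[
\E|e(t)|^2\le\frac{1+a}{1-a}\,J\qquad\text{for all }t\ge0 .
\]
For the class \eqref{eq:nl}, no choice of randomized static law gives a smaller constant.
\end{theorem}

\begin{proof}
Write $z=(x,r)$ and use subscripts for time. We generate the closed loop together with auxiliary model states. Let $\xi_0=x_d(0)$. At step $s$, draw $(\bar\xi_s,u_s)$ from the conditional distribution of $(x_d,u)$ given $z=z_s$ under $\pi$, using fresh randomness independent of the whole sequence $w$. Update $z$ by \eqref{eq:nl}, and set $\xi_{s+1}=g(\bar\xi_s,r_s,w_s)$. Then $z$ evolves under the static law. By induction and stationarity, $(z_s,\xi_s)$ and $(z_s,\bar\xi_s,u_s)$ are distributed as under $\pi$.

Fix $t$ and put $y=h(x_t)$. Let $\Phi_s(\xi)$ be the model state at time $t$ when it starts from $\xi$ at time $s$. The random map $\Phi_s$ is $a^{t-s}$-Lipschitz and is determined by $r_s,w_s,\dots,w_{t-1}$. Moreover,
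\begin{equation}\label{eq:tel}
\Phi_0(\xi_0)=x_d(t),\qquad \Phi_s(\bar\xi_s)=\Phi_{s+1}(\xi_{s+1}),\qquad \Phi_t(\xi_t)=\xi_t .
\end{equation}
These variables are square integrable, by backward induction on $s$. Define
\[
m_s=\int\Phi_s(\xi)\,\pi(d\xi\mid z_s),\qquad \Delta_s=\Phi_s(\bar\xi_s)-m_s .
\]
Given $z_s$, the variable $\xi_s$ has distribution $\pi(\cdot\mid z_s)$ and is independent of $(y,\Phi_s)$. Hence $\E[y'\Phi_s(\xi_s)]=\E[y'm_s]$. Also, $\Phi_s(\xi_s)$ and $\Phi_s(\bar\xi_s)$ have the same distribution. Therefore
\[
\E|y-\Phi_s(\xi_s)|^2-\E|y-\Phi_s(\bar\xi_s)|^2=2\E[y'\Delta_s].
\]
With $J_t=\E|e(t)|^2$, summation and \eqref{eq:tel} give $J_t-J=2\E[y'\sum_{s<t}\Delta_s]$.

Let $\mathcal F_s$ be generated by the initial condition, the whole sequence $w$ and the draws before step $s$. Then $\Delta_s$ is $\mathcal F_{s+1}$-measurable and $\E[\Delta_s\mid\mathcal F_s]=0$. So the $\Delta_s$ are orthogonal to each other and to $x_d(t)$, which is $\mathcal F_0$-measurable. In particular, $y$ can be replaced by $e(t)$ in the last identity. A conditional mean minimizes the mean-square distance, so
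\[
\E|\Delta_s|^2\le\E|\Phi_s(\bar\xi_s)-\Phi_s(h(x_s))|^2\le a^{2(t-s)}J .
\]
By the Cauchy--Schwarz inequality, $J_t\le J+2a\sqrt{J_tJ/(1-a^2)}$. Solving this quadratic inequality for $\sqrt{J_t}$ proves the bound.

For sharpness, take no reference, $h(x)=x$ and
\[
x(t+1)=ax(t)+u(t)+w(t),\qquad x_d(t+1)=ax_d(t)+w(t),\qquad u\in\{-1,1\},\quad w\sim\mathcal N(0,L^2).
\]
Then $e(t+1)=ae(t)+u(t)$. Alternating $u$ with a uniformly random phase gives a stationary regime with $e=-u/(1+a)$ and $J=(1+a)^{-2}$.

Starting from this regime, apply any randomized static law, and let $\bar u(x)$ be its mean. Since $|e|\le1/(1-a)$ and $e(s)$ is determined before $w(s-1)$ is drawn, the distributions of $x(s)$ and $x_d(s)$ differ by $O(1/L)$ in total variation for $s\ge1$. For either value of $u$, the transition kernel of $x$ also differs from that of $x_d$ by $O(1/L)$. Thus, uniformly in the law and in $s\ge1$,
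\[
\E[u(s)u(s+j)]=\E\big[\bar u(x_d(s))\,\bar u(x_d(s+j))\big]+O(j/L),\qquad j\ge1 .
\]
The expectation on the right is nonnegative. Indeed, two identically distributed, jointly Gaussian variables with nonnegative correlation are conditionally i.i.d.\ given a common Gaussian component. Expanding $e(t)=a^te(0)+\sum_{j<t}a^ju(t-1-j)$ now gives $\liminf_t\E|e(t)|^2\ge(1-a^2)^{-1}-O(1/L)$. Divide by $J$ and let $L\to\infty$.
\end{proof}

\section{Noise-aware data-based design}\label{sec:noise}

We return to \eqref{eq:sys} and first make the design explicit. Suppose that $B$ and $C$ have full column rank. Let $S$ be the stabilizing solution of the Riccati equation below, and define $K$, $W$ and $G$ by
\begin{equation}\label{eq:ric}
\begin{aligned}
S&=C'C+A'S(A+BK), & K&=-(B'SB)^{-1}B'SA,\\
W&=C'+(A+BK)'WA_M,\qquad & G&=(B'SB)^{-1}B'W .
\end{aligned}
\end{equation}
By standard linear-quadratic theory, the explicit model follower $u=Kx+G(A_Mx_d+B_Mr)$ attains $\Jd$. Its response is $Z_t=\mathcal C\mathcal A^{t-1}\mathcal B$, where
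\[
\mathcal A=\begin{bmatrix}A+BK&BGA_M\\0&A_M\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}BGB_M\\B_M\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}I&0\end{bmatrix}.
\]
Let $\Lambda$ solve $\Lambda=\mathcal A\Lambda\mathcal A'+\mathcal B\mathcal B'$, and let $\alpha$ be a minimizer in \eqref{eq:Gamma}. By \eqref{eq:exp}, the quantities needed in \eqref{eq:fit} and \eqref{eq:gains} are
\begin{equation}\label{eq:design}
\Sigma=\mathcal C\Lambda\mathcal C',\qquad F=\mathcal C\phi_\alpha(\mathcal A)\Lambda\mathcal C'\Sigma^\dagger,\qquad \tilde Z_1=c_\alpha\mathcal C(I-\alpha\mathcal A)^{-1}\mathcal B .
\end{equation}

\begin{remark}[Repairing the reference model]
In the full-state case with $\Sigma\succ0$, the pair $(H,Y_1)$ in \eqref{eq:fit} is a stable reference model that satisfies the matching conditions. Its squared $\mathcal H_2$ distance from $\mathcal M$ is within a factor $\Gamma$ of the best among such models. This gives one way to select an attainable model automatically, a question raised in \cite{source}.
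\end{remark}

For Problem \ref{pb:2}, we use the averaging protocol of \cite{source}. An experiment of length $T$ is repeated $N$ times, with the same initial state and input sequence. The state is recorded with i.i.d.\ noise $\mathcal N(0,\sigma_v^2I)$. Let $U_-$ collect the inputs, and let $\bar X_-$ and $\bar X_+$ collect the averaged states at times $0,\dots,T-1$ and $1,\dots,T$. We run \eqref{eq:ric} and \eqref{eq:design} with the certainty-equivalent matrices
\[
[\hat B\ \ \hat A]=\bar X_+\bar D^\dagger,\qquad \bar D=\col(U_-,\bar X_-).
\]
The mismatch $J$ still refers to the noise-free closed loop.

\begin{assumption}\label{ass:2}
The noise-free counterpart of $\bar D$ has full row rank, $B$ and $C$ have full column rank, and the matrix $\Sigma$ in \eqref{eq:design} is positive definite for the true plant.
\end{assumption}

\begin{theorem}\label{thm:noise}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\delta\in(0,1)$. Let $\bar s$ be the smallest singular value of $\bar D$, and put
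\[
\bar v=\frac{\sigma_v}{\sqrt N}\Big(\sqrt T+\sqrt n+\sqrt{2\log(2/\delta)}\Big),\qquad
\varepsilon=\frac{(1+\|\hat A\|)\bar v}{\bar s-\bar v}.
\]
With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] If $\bar s>\bar v$, then every $K_x$ with $\hat A+\hat BK_x$ Schur and
$\varepsilon\,\|\col(K_x,I)(zI-\hat A-\hat BK_x)^{-1}\|_{\mathcal H_\infty}<1$
stabilizes $\mathcal P$.
\item[(ii)] There is a deterministic constant $c$, independent of $N$ and $\delta$, such that for $N\ge c\log(2/\delta)$ the designed gains pass the test in (i) and
\[
J(K_x,K_r)\le\Gamma(A_M)\Jd+c\sqrt{\log(2/\delta)/N}.
\]
If $A_M$ is a multiple of $I$, then also $J(K_x,K_r)\le\Jd+c\log(2/\delta)/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is the usual perturbation argument for certainty equivalence, \emph{cf.} \cite{dean,mania}. A standard Gaussian $n\times T$ matrix has norm greater than $\sqrt T+\sqrt n+t$ with probability at most $e^{-t^2/2}$ \cite{davidson}. So, with probability at least $1-\delta$, both averaged noise matrices $\bar V_-$ and $\bar V_+$ have norm at most $\bar v$. We work on this event.

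(i) The error $\Delta=[B\ \ A]-[\hat B\ \ \hat A]$ equals $(A\bar V_--\bar V_+)\bar D^\dagger$. Hence $\|\Delta\|\le(1+\|\hat A\|+\|\Delta\|)\bar v/\bar s$, that is, $\|\Delta\|\le\varepsilon$. Since $A+BK_x=\hat A+\hat BK_x+\Delta\col(K_x,I)$, the small-gain theorem gives stability.

(ii) Near the true plant, the stabilizing solution of \eqref{eq:ric} is smooth in $(A,B)$. This follows from the implicit function theorem, since the linearized equation is the Lyapunov equation of the Schur matrix $A+BK$. As $\Sigma\succ0$ and $B$ has full column rank, the remaining steps are smooth too. By Assumption \ref{ass:2}, $\varepsilon=O(\bar v)$ once $\bar v$ is small. The designed gains are then within $O(\bar v)$ of those computed from the true plant, which are stabilizing and have mismatch at most $\Gamma(A_M)\Jd$. The norm in (i) stays bounded, so the test is passed for small $\bar v$. The first bound follows because $J$ is smooth on the open set of stabilizing gains. If $\Gamma(A_M)=1$, the exact gains minimize $J$. Its gradient vanishes there, and the excess is $O(\bar v^2)$.
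\end{proof}

\section{Numerical examples}\label{sec:examples}

Both examples can be checked by hand.

\subsection{Model-reference control of an underactuated system}

Let $x_1(t+1)=\gamma x_2(t)$ and $x_2(t+1)=u(t)$, with $C=B_M=I$ and $A_M=aI$. Minimizing the Frobenius norms of the residuals of the matching conditions gives the stabilizing law $u=ax_2+r_2$, with $J=(1+\gamma^2)/(1-a^2)$. On the other hand, the response of $x_2$ is free, and minimizing $J$ sample by sample gives
\[
\Jd=\frac1{1-a^2}+\frac{\gamma^2}{1+\gamma^2}.
\]
As Theorem \ref{thm:main} predicts, a static law attains this value, namely $u=ax_2+(\gamma ar_1+r_2)/(1+\gamma^2)$. For $a=0.9$ and $\gamma=3$, the two mismatches are $52.6$ and $6.16$. Their ratio is unbounded as $\gamma\to\infty$. Thus residual minimization admits no plant-independent guarantee, even when $\Gamma=1$.

\subsection{A decoupled model with different time constants}

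Let $A_M$ be diagonal, of any size, with extreme entries $0.2$ and $0.9$. These are the two poles used in \cite{source}. Formula \eqref{eq:sym} gives $\Gamma\approx1.46$. For every stabilizable plant and a white reference, static laws therefore come within $21\%$ of any dynamic controller in root-mean-square error. With disturbances and colored references, the mean-square factor is $\lambda_{\max}(P_0)\approx5.26$. For nonlinear plants, Theorem \ref{thm:nl} gives $19$. The elementary bound for implicit model following, which covers only linear plants, is $361$.

\section{Conclusions}\label{sec:concl}

For stabilizable linear plants and a mean-square mismatch on the whole model state, the worst-case loss of a static law is determined by the state matrix of the reference model. We have computed this loss exactly and met it with a least-squares design that is stabilizing by construction. We have also shown that its exponent cannot be improved in polynomial time unless P$=$NP, and have extended the bound to stationary regimes of nonlinear plants.

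Some questions remain open. Theorem \ref{thm:hard} does not settle approximability when $\Gamma$ is bounded. The extremal example of Theorem \ref{thm:nl} drives the model by the disturbance, so a smaller constant may hold for models driven by the reference alone. Finally, the constant in Theorem \ref{thm:noise} depends on the plant, and we have not treated noisy data when $\Sigma$ is singular.

\end{document}
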